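\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\oh}{\overline{H}}
\newcommand{\lh}{\underline{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}^{(n)}}

\begin{document}

\title{The limits of Brudno's relation for the G\'acs complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We examine how far the relations between G\'acs complexity and entropy
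in~\cite{BKS} extend. For classical systems, we prove that a law $\lambda$ on
$[0,\log d]$ is the distribution of the complexity rate of a computable
stationary $d$-letter source if and only if $t\mapsto\int(y-t)_+\,d\lambda(y)$
is upper semi-computable. The construction yields a formula for the G\'acs
complexity rate of every system whose ergodic components have entropies bounded
away from zero. With two components of different, finite, positive entropies,
this rate equals the Kolmogorov-Sinai entropy exactly when the weights are
differences of upper semi-computable numbers. For computable states of a quantum
spin chain, we show that the lower G\'acs complexity which can be guaranteed on
a projection commuting with the local density matrix is set by the
multiplicities of the eigenvalues. It can be logarithmic in the number of spins
for a faithful ergodic state of nearly maximal entropy.
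\end{abstract}

\section{Introduction}

Brudno's theorem~\cite{Brudno} identifies two measures of randomness with
unrelated definitions. One is the Kolmogorov-Sinai entropy, a property of an
invariant measure. The other is the number of bits per time step needed to
describe a single coarse-grained trajectory. In an ergodic system, and for each
coarse-graining, the two agree almost everywhere.

Benatti, Khabbazi Oskouei and Shafiei Deh Abad~\cite{BKS} approached this
relation through the complexity of G\'acs~\cite{Gacs}. For a classical system
they retain only the coarse-grainings whose statistics are computable, and take
the supremum of the mean complexity per symbol over these. The resulting
\emph{G\'acs complexity rate} never exceeds the entropy, and equals it in the
ergodic case. In contrast with the effective symbolic models of~\cite{GHR}, the
system itself carries no computable structure, so this rate is an isomorphism
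invariant. For an ergodic quantum spin chain, they seek a typical subspace all
of whose vectors have complexity per spin close to the entropy rate, as was done
for qubit complexity in~\cite{BKMSS}. They build it from eigenvectors of the
local density matrix.

To go beyond the ergodic case, one must know how a computable source can split
into ergodic components. For several classes of effectively given subshifts, the
possible entropies are described by upper semi-computability~\cite{HS,HM}. On
the ergodic decomposition, the closest earlier results are counterexamples.
V'yugin~\cite{Vyugin} used slowly switching Markov chains to obtain a computable
source whose time averages converge at no computable speed.
Hoyrup~\cite{Hoyrup13,Hoyrup14} proved that even finite decompositions need not
be effective: two non-computable ergodic measures can have a computable average.

Our first aim is to pass from such examples to a classification. We determine
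all the distributions that the complexity rate of a computable stationary source
can have (Theorem~\ref{thm:laws}). We then determine which functions, bounded
and bounded away from zero, are complexity rates of computable coarse-grainings
of a given system (Theorem~\ref{thm:sinai}). This gives the G\'acs complexity
rate whenever the entropies of the components are bounded away from zero. For
two components with weights $p,1-p$ and finite positive entropies $h_1,h_2$, the
rate is $ph_1+(1-p)h_2$ if $p$ is a difference of two upper semi-computable
numbers, and $\min(h_1,h_2)$ otherwise. We also obtain the exact list of weights
of finite ergodic decompositions of computable sources, and a form of Hoyrup's
example with Bernoulli components.

Our second aim is to find what can be achieved with eigenvectors of the local
density matrix of a computable quantum state. We give upper and lower bounds in
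terms of the degeneracy of the spectrum, which agree up to logarithmic terms and
a small change of probability (Theorem~\ref{thm:spectral}). A hidden Markov
state then shows that the subspaces constructed in~\cite{BKS} can contain
vectors of logarithmic complexity. Subspaces with complexity per spin close to
the entropy rate do exist, but for this state they cannot commute with the
density matrix.

\section{Classical Dynamical Systems, Ergodic Components and Complexity}

We collect here the standard facts that will be used, and derive the constraint
that computability puts on an ergodic decomposition. Logarithms are in base $2$.

\subsection{Entropy of the Ergodic Components}

A \emph{system} $(\X,T,\nu)$ is an invertible measure-preserving map of a
standard Borel probability space. A \emph{source} is a shift-invariant
probability measure on two-sided sequences over a finite alphabet. It is
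\emph{computable} if the probabilities of strings are uniformly computable. A
finite measurable partition $\PP$ gives a source $\nu_\PP$, and $\ii_\PP(x)$
denotes the string of atoms visited by $x,Tx,\dots,T^{n-1}x$. Let $\nu_x$ be the
ergodic component of $x$, let $K$ be the Kolmogorov complexity, and set
\[
h(x)=h^{KS}_{\nu_x}(T),\qquad h_\PP(x)=h^{KS}_{\nu_x}(T,\PP),\qquad
c_\PP(x)=\limsup_{n\to\infty}\frac1nK(\ii_\PP(x)).
\]
We use three classical results.
\begin{enumerate}
\item The entropies $h^{KS}_\nu(T)$ and $h^{KS}_\nu(T,\PP)$ are the integrals of
$h$ and $h_\PP$. Moreover, $-\frac1n\log\nu_\PP(\ii_\PP(x))\to h_\PP(x)$ in
$L^1(\nu)$~\cite{Gray}.
\item Brudno's theorem~\cite{Brudno}, applied to each component, gives
$c_\PP=h_\PP$ almost everywhere.
\item A \emph{B-process} is a source that is a factor of an i.i.d.\ process. A
non-trivial B-process is isomorphic to a Bernoulli shift~\cite{Ornstein}. By
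Sinai's theorem~\cite{Sinai}, every B-process is therefore a factor of every
ergodic system of at least the same entropy.
\end{enumerate}

\subsection{G\'acs Complexity Rate}

Let $\mu$ be a universal semi-measure on strings. The rate introduced
in~\cite{BKS} is
\[
g_\nu(T)=\sup_{\PP:\ \nu_\PP\text{ computable}}\
\limsup_{n\to\infty}\ -\frac1n\sum_{\ii}\nu_\PP(\ii)\log\mu(\ii).
\]
The quantity $-\sum\nu_\PP\log\mu$ is at least the $n$-block entropy, by Gibbs'
inequality. It exceeds that entropy by at most $2\log n+O(1)$, by universality.
Hence
\begin{equation}\label{eq:g}
g_\nu(T)=\sup\Big\{\int h_\PP\,d\nu\ :\ \nu_\PP\text{ is computable}\Big\}.
\end{equation}

\subsection{Admissible Functions}

A real number is \emph{upper semi-computable} if it is the limit of a computable
non-increasing sequence of rationals. It is \emph{weakly computable}~\cite{AWZ}
if it is the difference of two such numbers. The weakly computable numbers form
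a countable vector space over $\mathbb Q$.

\begin{defn}
For a bounded measurable function $\varphi\ge0$ on a probability space, let
\[
F_\varphi(t)=\int(\varphi-t)_+\,d\nu ,\qquad t\ge0 .
\]
We call $\varphi$, and also its law, \emph{admissible} if $F_\varphi$ is upper
semi-computable, that is, if the rational pairs $(t,c)$ with $t\geq 0$ and
$F_\varphi(t)<c$ can be enumerated by an algorithm.
\end{defn}

\begin{rem}\label{rem:closure}
The function $F_\varphi$ is non-increasing and $1$-Lipschitz. For computable
$a>0$ and $b\ge0$, admissibility therefore passes from $\varphi$ to
$(\varphi-b)/a$ when $\varphi\ge b$, and to $\max(\varphi,b)$. Indeed, the
corresponding functions are $F_\varphi(at+b)/a$ and
$F_\varphi(\max(t,b))+(b-t)_+$.\qed
\end{rem}

\begin{lem}\label{lem:nec}
If $\nu_\PP$ is computable, then $h_\PP$ is admissible. So is
$x\mapsto\int f\,d(\nu_x)_\PP$, for every non-negative rational-valued function
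$f$ of finitely many symbols.
\end{lem}

\begin{proof}
Let $I_n(x)=-\frac1n\log\nu_\PP(\ii_\PP(x))$. By Gibbs' inequality,
$\int I_n\,d\nu_x$ is at least the $n$-block entropy per symbol of
$(\nu_x)_\PP$, hence at least $h_\PP(x)$. Jensen's inequality on each component
gives $\int(I_n-t)_+\,d\nu\ge F_{h_\PP}(t)$. Since $I_n\to h_\PP$ in $L^1$,
\[
F_{h_\PP}(t)=\inf_n\sum_{\ii}
\Big(-\frac1n\,\nu_\PP(\ii)\log\nu_\PP(\ii)-t\,\nu_\PP(\ii)\Big)_+ .
\]
This is an infimum of uniformly computable numbers. For the second claim,
replace $I_n$ by the $n$-th time average of $f$ and use the mean ergodic
theorem.
\end{proof}

\section{Computable Sources with Prescribed Entropies}

We now prove the converse of Lemma~\ref{lem:nec}. The components will be indexed
by $u\in[0,1)$. Each site $j$ has a random threshold. It displays a fresh random
letter if $u$ lies below the threshold, and a pseudo-random letter otherwise.
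The thresholds are revised each time a new upper bound on $F_\varphi$ is
enumerated. A revision may change the components considerably, but it will be
almost invisible in the mixture over $u$, because it uses randomness that varies
slowly with $j$.

That randomness comes from an ergodic system, the \emph{driver}. For
$j\in\mathbb Z$ and $k\ge1$ it supplies, in a stationary way, a letter $R^j$, an
infinite sequence of bits $V^j_k$ called a \emph{seed}, and an integer
$A^j_k\ge0$ called a \emph{clock}. We use two drivers.

\begin{defn}
The \emph{odometer driver} is the map $z\mapsto z+1$ on the $2$-adic integers
with Haar measure. The letter $R^j$ is constant. The seed $V_k^j$ lists the
binary digits of $z+j$ at the positions $2^k(2m+1)$, $m\ge0$, and
$A_k^j=(z+j)\bmod 2^k$.

The \emph{Bernoulli driver} with rational parameter $0<q\le1/2$ is the i.i.d.\
process $R^j\in\{*,0,1\}$ with probabilities $1-q,\,q/2,\,q/2$. A \emph{run} is
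a maximal block of bits, and it is \emph{closed} at the site of the star that
follows it. The seed $V^j_k$ lists, for $l=k,k+1,\dots$, the $k$-th bit of the
last run of length $l$ closed at or before $j$. The clock $A^j_k$ is the
distance from $j$ to the last site $j'\le j$ at which a run of length $k$ is
closed.
\end{defn}

In both cases the entropy $\eta$ of the driver equals the Shannon entropy
$H(R^0)$. It is zero for the odometer. For the Bernoulli driver it is computable
and tends to zero with $q$.

\begin{lem}\label{lem:driver}
For either driver and each $j$, the seeds $V^j_1,V^j_2,\dots$ are independent
sequences of independent fair bits. For all $n,k\geq 1$ there is an event $E$,
with $\Prob(E^c)\le(n+k)2^{-k}$, conditionally on which
\begin{enumerate}
\item the clocks $A_k^1,\dots,A_k^n$ are distinct;
\item the seeds $V_k^1,\dots,V_k^n$ coincide, and consist of independent fair
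bits that are independent of the family
\begin{equation}\label{eq:past}
R^j,\qquad A^j_i\ \ (i\le k),\qquad V^j_i\ \ (i<k),\qquad\qquad 1\le j\le n .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
For the odometer, different seeds use disjoint sets of digits. Take
$E=\{(z\bmod2^k)+n<2^k\}$. On $E$, adding $j\le n$ to $z$ changes no digit at a
position $\ge k$. Thus the clocks are distinct and $V^j_k=V^0_k$, while $E$ and,
on $E$, the family~\eqref{eq:past} are determined by the digits of $z$ outside
$V_k^0$.

For the Bernoulli driver, condition on the positions of the stars. These
determine the clocks and leave the bits independent and fair. For fixed $j$,
distinct entries of the seeds are read at distinct sites. Let $E$ be the event
that no run of length at least $k$ meets $[0,n]$. If $E$ fails, then $k$
consecutive bits begin at some site of $[1-k,n]$, so $\Prob(E^c)\le(n+k)q^k$. On
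$E$ no run of length at least $k$ is closed in $[1,n]$. Hence the clocks are
distinct, and the seeds coincide and are read at negative sites. Finally, they
consist of $k$-th bits of runs, whereas $V^j_i$ consists of $i$-th bits.
\end{proof}

The averaging moves in the next proof are those of the Chacon-Walsh solution of
the Skorokhod embedding problem~\cite{CW}. Here they are performed at all sites
at once, with a coupling that preserves the order of nearby thresholds.

\begin{prop}\label{prop:main}
Fix a driver and an integer $d\ge2$. Let $\gamma:[0,1)\to[0,1]$ be
non-increasing, right-continuous and admissible for Lebesgue measure. There is a
measurable family of sources $\pi_u$, $u\in[0,1)$, on the product of the
alphabet of $R$ with $\{1,\dots,d\}$, such that
\begin{enumerate}
\item $\pi_u$ is ergodic and depends on $u$ only through $\gamma(u)$; for the
Bernoulli driver it is a B-process;
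\item $\pi_u$ has entropy $\eta+\gamma(u)\log d$;
\item $\pi=\int_0^1\pi_u\,du$ is computable.
\end{enumerate}
\end{prop}

\begin{proof}
Read the odd bits of $V^j_k$ as a uniform number $\xi^j_k\in[0,1]$. By rejection
sampling, turn the even bits into independent uniform letters
$\zeta^j_k(0),\zeta^j_k(1),\dots$ of $\{1,\dots,d\}$. Each site starts with the
threshold $\tau^j_0=1$ and the letter $C^j_0=1$. At step $k$, one of the
following moves is applied at every site, with rational parameters that do not
depend on the site. Values that are not mentioned stay unchanged.
\begin{itemize}
\item \emph{Averaging on $(a,b)$.} Put $W^j=a+(b-a)\xi^j_k$. If
$a<\tau^j_{k-1}<b$, set $\tau^j_k=b$ when $W^j<\tau^j_{k-1}$, and $\tau^j_k=a$
otherwise.
\item \emph{Reset to $a$ with probability $\beta$.} If $\tau^j_{k-1}=1$ and
$\xi^j_k<\beta$, set $\tau^j_k=a$ and $C^j_k=\zeta^j_k(A^j_k)$.
\item \emph{Idle move.} Nothing changes.
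\end{itemize}
Consider the concave function $u\mapsto\E\min(u,\tau_k^j)$ on $[0,1]$, whose
right derivative is $\Prob(\tau^j_k>u)$. Averaging preserves the conditional
mean of the threshold and leaves no mass in $(a,b)$. It therefore replaces this
function by its chord on $[a,b]$ and leaves it unchanged elsewhere. A reset to
$a$, applied directly after averaging on $(a,1)$, leaves the function unchanged
on $[0,a]$ and multiplies its slope on $[a,1]$ by $1-\beta$.

We now choose the moves. Put $Q(u)=\int_0^u\gamma$. For every $t\geq 0$ we have
$Q(u)\le tu+F_\gamma(t)$, with equality at $t=\gamma(u)$ if $u<1$, and at $t=0$
if $u=1$. Enumerate the rational pairs $(t_m,c_m)$, $m\geq 1$, with
$0\le t_m\le1$ and $c_m>F_\gamma(t_m)$, and set
\[
L_0(u)=u,\qquad L_m(u)=\min\{L_{m-1}(u),\ t_mu+c_m\}.
\]
Then $L_m\downarrow Q$. We arrange by induction that
$\E\min(u,\tau^j_{2m})=L_m(u)$, which holds for $m=0$.

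If $L_m=L_{m-1}$, make two idle moves. Otherwise, since $L_{m-1}$ is concave and
$c_m>0$, the set where $t_mu+c_m<L_{m-1}(u)$ is an interval with rational
endpoints $0<a<b\le1$, and the two sides are equal at $a$. First average on
$(a,b)$. If the two sides are also equal at $b$, follow with an idle move. If
they are not, then $b=1$ and the chord has a slope $s>t_m$; follow with a reset
to $a$ with probability $1-t_m/s$. This list of moves is computable.

For each $j$, the sequence $(\tau^j_k)_k$ is a bounded supermartingale. It
converges almost surely to some $\tau^j$ with $\E\min(u,\tau^j)=Q(u)$. Taking
right derivatives,
\begin{equation}\label{eq:tail}
\Prob(\tau^j>u)=\gamma(u),\qquad 0\le u<1 .
\end{equation}
If $\tau^j<1$, then site $j$ is reset only finitely often, so $C^j_k$ has a
final value $C^j$. If $\tau^j=1$, put $C^j=1$. Let $(B^j)$ be i.i.d.\ uniform
letters of $\{1,\dots,d\}$, independent of the driver, and define
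\[
Z^j(u)=\begin{cases}B^j,&u<\tau^j,\\ C^j,&u\ge\tau^j.\end{cases}
\]
Define $Z^j_k(u)$ in the same way from $\tau^j_k$ and $C^j_k$. Let $\pi_u$ be
the law of $(R^j,Z^j(u))_{j\in\mathbb Z}$.

\medskip\noindent\textbf{Proof of 1.}\quad
The source $\pi_u$ is a factor of the product of the driver with $(B^j)$. This
product is ergodic, and it is i.i.d.\ for the Bernoulli driver. If $u<u'$ and
$\gamma(u)=\gamma(u')$, then by~\eqref{eq:tail} almost surely no $\tau^j$ lies
in $(u,u']$, so that $Z(u)=Z(u')$.

\medskip\noindent\textbf{Proof of 2.}\quad
The process $Y^j=(R^j,\one_{\{u<\tau^j\}},C^j)$ is a factor of the driver, so
its entropy rate is at most $\eta$. Write $R,Y,Z$ for the blocks at the sites
$1,\dots,n$. By~\eqref{eq:tail}, $H(Z\,|\,Y)=n\gamma(u)\log d$. The claim
follows from
\[
n\eta+H(Z\,|\,Y)\ \le\ H(R,Z)\ \le\ H(Y)+H(Z\,|\,Y).
\]

\medskip\noindent\textbf{Proof of 3.}\quad
Let $U$ be uniform on $[0,1)$ and independent of everything else. Let
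$\pi^{k,n}$ be the law of $(R^j,Z^j_k(U))_{1\le j\le n}$. This string is
produced by a randomized algorithm that halts almost surely: each clock and each
bit of a seed needs finitely many random symbols, and all tests involving real
variables compare a uniform variable with a rational. The probabilities
$\pi^{k,n}(\cdot)$ are thus lower semi-computable. As they sum to one, they are
computable, uniformly in $k$ and $n$. We claim that, in total variation distance,
\begin{equation}\label{eq:tv}
\mathrm{dist}(\pi^{k,n},\pi^{k-1,n})\le(n+k)2^{-k}.
\end{equation}

Condition on the event $E$ of Lemma~\ref{lem:driver} and on the
family~\eqref{eq:past}. This fixes $R^j$, $A^j_k$, $\tau^j_{k-1}$ and
$C^j_{k-1}$ for $1\le j\le n$. The common seed, $U$ and $(B^j)$ remain
independent, with their original laws. It suffices to show that move $k$
preserves the conditional law of the string.

Suppose that the move averages on $(a,b)$. All the sites use the same number
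$W$. Put $U'=W$ if $U\in[a,b)$, and $U'=U$ otherwise. Then $U'$ is uniform and
independent of $(B^j)$. In each of the cases $\tau^j_{k-1}\le a$,
$a<\tau^j_{k-1}<b$ and $\tau^j_{k-1}\ge b$, almost surely
\[
U<\tau^j_k\iff U'<\tau^j_{k-1}.
\]
Hence $Z^j_k(U)=Z^j_{k-1}(U')$ for all $1\le j\le n$, and the law is preserved.

Suppose that the move is a reset. Condition also on $U$ and on the common number
$\xi_k$. At a set of sites which is now fixed, the move replaces the displayed
letter $B^j$ by $\zeta_k(A^j_k)$. Because the clocks are distinct, the new
letters are independent, uniform and independent of $(B^j)$. Again the law is
preserved. This proves~\eqref{eq:tv}.

Almost surely $U\ne\tau^j$, and then $Z^j_k(U)=Z^j(U)$ for large $k$. So
$\pi^{k,n}$ converges to the $n$-site marginal of $\pi$, and~\eqref{eq:tv}
bounds the error by the computable quantity $\sum_{i>k}(n+i)2^{-i}$.
\end{proof}

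\begin{thm}\label{thm:laws}
Let $d\ge2$. A probability law on $[0,\log d]$ is the distribution of the
complexity rate $\limsup_nK(\ii)/n$ under some computable source on $d$ letters
if and only if it is admissible.
\end{thm}

\begin{proof}
Necessity follows from Lemma~\ref{lem:nec} and Brudno's theorem. Conversely,
choose a non-increasing right-continuous $\gamma$ such that $\gamma\log d$ has
the given law. It is admissible by Remark~\ref{rem:closure}. Apply
Proposition~\ref{prop:main} with the odometer driver, and then Brudno's theorem
to each $\pi_u$.
\end{proof}

\section{G\'acs Complexity: Non-Ergodic Systems}

With the Bernoulli driver, the sources just constructed can be placed inside any
system that has enough entropy. We need a non-ergodic form of Sinai's theorem.
Selection results of this kind go back to Kieffer and Rahe~\cite{KR}; we include
the short argument.

\begin{lem}\label{lem:glue}
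Let $x\mapsto\sigma_x$ be a $T$-invariant measurable family of B-processes on a
common finite alphabet, where $\sigma_x$ has entropy at most $h(x)$ almost
everywhere. Then some finite partition satisfies $(\nu_x)_\PP=\sigma_x$ almost
everywhere.
\end{lem}

\begin{proof}
By invariance, $\sigma_x=\sigma(\nu_x)$ almost everywhere, for a Borel map
$\sigma$ on the space of ergodic measures. Let $f_1,f_2,\dots$ be the maps from
$\X$ to the alphabet that are measurable for a fixed countable generating
algebra. Consider the pairs $(\kappa,(m_i)_{i\ge1})$, with $\kappa$ ergodic,
such that $\kappa(f_{m_i}\ne f_{m_{i+1}})\le2^{-i}$ for all $i$ and the
$\kappa$-law of $(f_{m_i}\circ T^j)_j$ tends weakly to $\sigma(\kappa)$. They
form a Borel set. Its section over almost every component is non-empty, since
$\sigma(\kappa)$ is a factor of $\kappa$ and the $f_m$ are dense in
$\kappa$-measure.

The Jankov-von Neumann theorem~\cite[18.1]{Kechris} gives a universally
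measurable choice $(m_i(\kappa))_i$ in the non-empty sections. By the
Borel-Cantelli lemma, $f(x)=\lim_if_{m_i(\nu_x)}(x)$ exists almost everywhere.
Its level sets form the required partition.
\end{proof}

\begin{thm}\label{thm:sinai}
Let $(\X,T,\nu)$ be a system. Let $\varphi>0$ be a $T$-invariant measurable
function, bounded and bounded away from zero. The following are equivalent.
\begin{enumerate}
\item Some finite partition $\PP$ has $\nu_\PP$ computable and $c_\PP=\varphi$
almost everywhere.
\item $\varphi$ is admissible and $\varphi\le h$ almost everywhere.
\end{enumerate}
When they hold, $\PP$ can be chosen so that almost every $(\nu_x)_\PP$ is a
B-process.
\end{thm}

\begin{proof}
The first statement implies the second by Lemma~\ref{lem:nec}, since
$c_\PP=h_\PP\le h$ almost everywhere.

For the converse, choose a Bernoulli driver and $d\geq 2$ with
$\eta\le\varphi\le\log d$. By Remark~\ref{rem:closure}, the function
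$\chi=(\varphi-\eta)/\log d$ is admissible. Let $\gamma$ be the non-increasing
right-continuous function on $[0,1)$ with the same law, and take $\pi_u$ from
Proposition~\ref{prop:main}.

Put $\ell(y)=\nu(\chi>y)$. For $u\in[0,1)$, the number $\ell(\gamma(u))$ is the
least point at which $\gamma$ takes the value $\gamma(u)$. Hence
$\pi_{\ell(\gamma(u))}=\pi_u$. Since $\chi$ and $\gamma$ have the same law, the
B-process $\sigma_x=\pi_{\ell(\chi(x))}$ is defined almost everywhere, has
entropy $\varphi(x)$, and satisfies $\int\sigma_x\,d\nu=\pi$.
Lemma~\ref{lem:glue} now gives $\PP$ with $\nu_\PP=\pi$ and
$c_\PP=h_\PP=\varphi$ almost everywhere.
\end{proof}

For functions with finitely many values, admissibility leads to an arithmetic
condition on the weights.

\begin{lem}\label{lem:weights}
\begin{enumerate}
\item If an admissible function takes finitely many values, then its level sets
have weakly computable measures.
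\item Let $X_1\subset\dots\subset X_m$ have positive weakly computable measures
$u_1,\dots,u_m$. There are $\delta_1,\dots,\delta_m>0$ such that
$\sum_jr_j\delta_j\one_{X_j}$ is admissible for all rationals $r_j\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
If the rationals $a<b$ lie between two consecutive values of $\varphi$, then
\[
\nu(\varphi>a)=\frac{F_\varphi(a)-F_\varphi(b)}{b-a}
\]
is weakly computable. Taking differences proves the first claim.

A weakly computable $u>0$ is the limit of a computable sequence of rationals
$v_i\ge u/2$ with $\sum_i|v_{i+1}-v_i|<\infty$. Let
$D_k=\prod_{i<k}\min(1,v_i/v_{i+1})$. Both $D_k$ and $D_kv_k$ are
non-increasing, and $D_k$ tends to some $\delta>0$. Thus $\delta$ and $\delta u$
are upper semi-computable. Choose $\delta_j$ in this way for each $u_j$. The
non-increasing rearrangement of $\varphi=\sum_jr_j\delta_j\one_{X_j}$ is
$\sum_jr_j\delta_j\one_{[0,u_j)}$, so
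\[
F_\varphi(t)=\max_{0\le v\le1}
\Big(\sum_jr_j\min(\delta_jv,\ \delta_ju_j)-tv\Big).
\]
Replacing $\delta_j$ and $\delta_ju_j$ by their rational upper approximations
gives computable upper bounds that converge to $F_\varphi(t)$.
\end{proof}

We can now evaluate the G\'acs complexity rate.

\begin{thm}\label{thm:g}
Suppose that $h\ge b$ almost everywhere, for some $b>0$. Then
\begin{equation}\label{eq:formula}
g_\nu(T)=\sup\Big\{\int\varphi\,d\nu\ :\
\varphi\text{ is $T$-invariant and admissible, }\varphi\le h\Big\}.
\end{equation}
In particular, suppose that $\nu$ has finitely many ergodic components, with
weights $p_1,\dots,p_r>0$ and entropies $0<h_1,\dots,h_r<\infty$. Then
\begin{equation}\label{eq:finite}
g_\nu(T)=\max_{\Pi}\ \sum_{J\in\Pi}p(J)\,\min_{i\in J}h_i,
\qquad p(J)=\sum_{i\in J}p_i,
\end{equation}
where $\Pi$ runs over the partitions of $\{1,\dots,r\}$ for which every $p(J)$
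is weakly computable.
\end{thm}

\begin{proof}
The inequality $\le$ in~\eqref{eq:formula} follows from~\eqref{eq:g} and
Lemma~\ref{lem:nec}. For the opposite one, take $b$ rational and apply
Theorem~\ref{thm:sinai} to $\max(\varphi,b)$.

In the finite case, the level sets of any $\varphi$ in~\eqref{eq:formula} define
an allowed $\Pi$, by Lemma~\ref{lem:weights}. This gives $\le$
in~\eqref{eq:finite}. Conversely, order the blocks $J_1,\dots,J_m$ of an allowed
$\Pi$ so that $y_j=\min_{i\in J_j}h_i$ is non-increasing, and put $y_{m+1}=0$.
Let $X_j$ be the invariant set carrying the components in
$J_1\cup\dots\cup J_j$. In Lemma~\ref{lem:weights}, choose $r_j$ so that
$r_j\delta_j$ is at most $y_j-y_{j+1}$ and arbitrarily close to it. The
resulting admissible function is at most $h$, and its integral is arbitrarily
close to $\sum_jp(J_j)y_j$.
\end{proof}

So, for two components of different, finite, positive entropies, the equality
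$g_\nu(T)=h^{KS}_\nu(T)$ holds exactly for weakly computable weights. For all
other weights $g_\nu(T)=\min(h_1,h_2)$, however small the weight of the
component of lower entropy may be.

\begin{rem}
For an ergodic system of positive entropy, rational constants $\varphi$
in~\eqref{eq:formula} give back the equality of~\cite[Proposition 5.2]{BKS}. The
equality also holds when the ergodic decomposition has no atoms. In that case,
split $\X$ into finitely many invariant sets of rational measure, and assign to
each an i.i.d.\ source with rational probabilities, so that the entropies lie
below $h$ and their integral approaches $\int h\,d\nu$. The mixture is
computable, and Lemma~\ref{lem:glue} realizes it.\qed
\end{rem}

\begin{cor}\label{cor:weights}
Positive numbers $p_1,\dots,p_r$ of sum one are the weights of a computable
source with exactly $r$ ergodic components if and only if they are all weakly
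computable. The components can then be taken to be B-processes.
\end{cor}

\begin{proof}
Given $r$ distinct components, some non-negative rational function of finitely
many symbols has $r$ distinct means. Lemmas~\ref{lem:nec}
and~\ref{lem:weights} then give necessity. For sufficiency, take a disjoint
union of $r$ Bernoulli shifts of entropy $1$ with the given weights. By
Lemma~\ref{lem:weights}, it carries an admissible invariant function with $r$
distinct values in $(0,1]$. Apply Theorem~\ref{thm:sinai}.
\end{proof}

\begin{example}
Let $\alpha\in(0,1)$ be upper semi-computable but not computable. The law with
mass $1/2$ at each of $2\pm\alpha$ is admissible, since its function $F$ is
$\max\{0,\,(2+\alpha-t)/2,\,2-t\}$. By Theorem~\ref{thm:sinai}, there are
B-processes of entropies $2\pm\alpha$ whose average is computable. As $2-\alpha$
is not upper semi-computable, one of them is not even isomorphic to a computable
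source. This strengthens the example of~\cite{Hoyrup14}.
\end{example}

\begin{example}\label{ex:zero}
The positivity hypotheses of Theorems~\ref{thm:sinai} and~\ref{thm:g} cannot
simply be omitted. Take a Bernoulli shift of entropy $1$ and weight $p$,
together with a fixed point of weight $1-p$. Let $p$ be upper semi-computable
but not computable. Then $F_h(t)=p(1-t)_+$, so $h$ is admissible. Suppose that
$\PP$ has positive entropy, and let $a$ label the atom of the fixed point. Then
$\nu_\PP(a^n)\downarrow1-p$. If $\nu_\PP$ were computable, $p$ would be
computable too. Hence $g_\nu(T)=0$, whereas $h^{KS}_\nu(T)=p$.
\end{example}

\section{G\'acs Complexity: Spectral Subspaces of Quantum Spin Chains}

Let $\omega$ be a state of a spin-$1/2$ chain, with density matrix $\rho^{(n)}$
on the first $n$ spins. We call $\omega$ \emph{computable} if these matrices are
uniformly computable. For translation-invariant $\omega$, we write $s(\omega)$
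for the von Neumann entropy rate. The lower and upper G\'acs
complexities~\cite{Gacs} of a unit vector of $n$ spins are
\[
\lh(\psi)=-\log\langle\psi|\hat\mu^{(n)}|\psi\rangle\ \le\
\oh(\psi)=-\langle\psi|\log\hat\mu^{(n)}|\psi\rangle ,
\]
where $\hat\mu^{(n)}$ is the universal semi-density matrix. We use only two of
its properties. The first is $\Tr\,\hat\mu^{(n)}\le1$. The second is
universality: if an algorithm enumerates computable positive matrices $\sigma_i$
on $n_i$ spins, with $\sum_i\Tr\,\sigma_i<\infty$, then
$\hat\mu^{(n_i)}\ge c\,\sigma_i$ for all $i$ and some $c>0$.

\begin{defn}
For an integer $0\le k\le n$, let $m_n(k)$ be the total probability, in the
state $\omega$, of the eigenspaces of $\rho^{(n)}$ whose dimension exceeds
$2^k$.
\end{defn}

This quantity is the threshold of probability above which a projection commuting
with $\rho^{(n)}$ must contain a vector with $\lh$ at most about $k$.

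\begin{thm}\label{thm:spectral}
For every computable state $\omega$ there is a constant $C$ such that the
following holds for all integers $n,r\ge1$ and $0\le k\le n$. Put
$\Delta=3\log n+4\log r+C$.
\begin{enumerate}
\item If a projection $p$ commutes with $\rho^{(n)}$ and
$w:=\omega(p)-m_n(k)-2/r\ge0$, then its range contains a unit vector $\psi$ with
\[
\lh(\psi)\le k+\Delta,\qquad \oh(\psi)\le k+(1-w)n+\Delta .
\]
\item Some projection $p$ commuting with $\rho^{(n)}$ has
$\omega(p)\ge m_n(k)-1/r$, and $\lh(\psi)\ge k-\log r$ for every unit vector
$\psi$ in its range.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\rho=\rho^{(n)}$.

\medskip\noindent\textbf{Proof of 1.}\quad
Equality of eigenvalues cannot be decided in general, so we work with clusters.
A \emph{clustering} is a finite family of disjoint open rational intervals
covering the spectrum of $\rho$. The ordered list of eigenvalues is computable.
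Hence clusterings can be enumerated. For each of them one can compute the
spectral projections $E_i$, their ranks $d_i$, and orthonormal bases
$e_{i,1},\dots,e_{i,d_i}$ of their ranges.

On input $(n,k,r,a)$, with $0\le k\le n$ and $1\le a\le r$, search for a
clustering such that $\sum_{i:\,d_i>2^k}\omega(E_i)<a/r$. If one is found, put
$e_{i,l}=0$ for $l>d_i$, and
\[
v_l=\sqrt\rho\sum_{i:\,d_i\le2^k}e_{i,l},\qquad
\sigma=\sum_{l=1}^{2^k}|v_l\rangle\langle v_l|,\qquad
E=\sum_{i:\,d_i\le2^k}E_i .
\]
An operator $X$ commuting with $\rho$ commutes with every $E_i$. The cross terms
in $\langle v_l|X|v_l\rangle$ therefore vanish, and
\begin{equation}\label{eq:fold}
\Tr(\sigma X)=\Tr(\rho EX).
\end{equation}
In particular $\Tr\,\sigma\le1$. The weights $n^{-3}r^{-3}$ are summable over
all inputs. By universality, whenever the search halts,
\begin{equation}\label{eq:dom}
\hat\mu^{(n)}\ge c\,n^{-3}r^{-3}\,(\sigma+2^{-n}\one).
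\end{equation}

Now choose $a$ with $m_n(k)<a/r\le m_n(k)+1/r$; here $a\le r$ because $w\ge0$.
The search halts, since a clustering that separates all distinct eigenvalues
qualifies. By~\eqref{eq:fold}, $\sum_l\|pv_l\|^2\ge\omega(p)-a/r\ge w+1/r$. As
$\sum_l\|v_l\|^2\le1$, one of the $2^k$ vectors, say $v$, satisfies
\[
\|pv\|^2\ge w\|v\|^2+2^{-k}/r .
\]
Let $\psi=pv/\|pv\|$. Then $|\langle\psi|v\rangle|^2=\|pv\|^2\ge2^{-k}/r$,
and~\eqref{eq:dom} gives the bound on $\lh(\psi)$.

Let $e$ be the projection onto the line of $v$. Then
$\langle\psi|e|\psi\rangle\ge w$. Since $\|v\|^2\ge2^{-k}/r$,
inequality~\eqref{eq:dom} also gives
\[
\hat\mu^{(n)}\ge c\,n^{-3}r^{-4}\big(2^{-k}e+2^{-n}(\one-e)\big).
\]
The bound on $\oh(\psi)$ follows from the operator monotonicity of the
logarithm.

\medskip\noindent\textbf{Proof of 2.}\quad
Let $M$ be spanned by the eigenvectors of $\hat\mu^{(n)}$ with eigenvalue above
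$r2^{-k}$, so that $\dim M\le2^k/r$. Intersect $M^\perp$ with each eigenspace of
$\rho$ of dimension greater than $2^k$, and let $p$ project onto the sum of
these intersections. Each eigenspace loses at most a fraction $1/r$ of its
dimension, hence of its probability. Every unit vector in the range of $p$ is
orthogonal to $M$, so $\langle\psi|\hat\mu^{(n)}|\psi\rangle\le r2^{-k}$.
\end{proof}

A translation-invariant product state has at most $n+1$ distinct eigenvalues on
$n$ spins. A hidden Markov state can have very little degeneracy. The count
below is the one used in~\cite{SSL} for sets with prescribed distances.

\begin{lem}\label{lem:hmm}
For every $s_0<1$ there is a faithful, computable, ergodic state with
$s(\omega)>s_0$, diagonal in the standard basis, such that every eigenvalue of
$\rho^{(n)}$ has multiplicity at most $2n^2$.
\end{lem}

\begin{proof}
Let $\alpha=e^{-N}$, for an integer $N\ge1$, and let $t=e^{-\sqrt2}$. These
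numbers are computable, and algebraically independent by the
Lindemann-Weierstrass theorem. Let $(y_i)$ be the stationary symmetric Markov
chain on $\{\pm1\}$ with $\E\,y_iy_{i+1}=t$. Flip each sign independently with
probability $(1-\alpha)/2$. The resulting source $\pi$ is computable and mixing,
and gives every string positive probability. Its entropy is at least that of one
flip, which exceeds $s_0$ for large $N$. The diagonal state with eigenvalues
$\pi(x)$, $x\in\{\pm1\}^n$, inherits these properties, and so is ergodic.

The expression $2^n\pi(x)=\E\prod_i(1+\alpha x_iy_i)$ is an integer polynomial
in $\alpha$ and $t$. Its coefficient of $\alpha^2$ is
$\sum_{i<j}x_ix_jt^{j-i}$. By algebraic independence, $\pi(x)$ determines all
the sums $\sum_ix_ix_{i+l}$. It thus determines $ff^*$, where
$f(z)=\sum_ix_iz^{i-1}$ and $f^*(z)=z^{\deg f}f(1/z)$.

The product $ff^*$ fixes the multiplicity in $f$ of each irreducible factor with
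$P=\pm P^*$. For any other irreducible factor it fixes the sum of the
multiplicities of $P$ and $P^*$. So there are at most $2\cdot2^m$ choices of
$f$, where $m$ counts the factors of the second kind with multiplicity.

Smyth's theorem~\cite{Smyth} states that an irreducible $P\in\mathbb Z[z]$ with
$P(0)\ne0$ and $P\ne\pm P^*$ has Mahler measure at least
$\theta_0=1.3247\ldots$ The Mahler measure is multiplicative, is at least $1$ on
non-zero integer polynomials, and is at most the Euclidean norm of the
coefficients. Hence $\theta_0^m\le\sqrt n$, and $2^m\le\theta_0^{4m}\le n^2$.
\end{proof}

\begin{thm}\label{thm:counter}
For every $s_0<1$ there is a faithful, computable, ergodic state with
$s(\omega)>s_0$ and the following property. For large $n$, every projection $p$
that commutes with $\rho^{(n)}$ and has $\omega(p)\ge2/n$ contains in its range
a unit vector $\psi$ with
\[
\lh(\psi)\le9\log n+O(1),\qquad
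\oh(\psi)\le(1-\omega(p))\,n+9\log n+O(1).
\]
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:spectral} to the state of Lemma~\ref{lem:hmm}, with $r=n$
and $k=\lceil\log(2n^2)\rceil$. Then $m_n(k)=0$.
\end{proof}

\begin{rem}
The projections in the proof of~\cite[Theorem 6.3]{BKS} are spanned by
eigenvectors of $\rho^{(n)}$. For the state above, they therefore fail item~4 of
that theorem, which asks that $\lh/n$ tend to $s(\omega)$ on all their vectors.
The step that fails is~\cite[Lemma 6.1]{BKS}, according to which rotating
$\hat\mu^{(n)}$ into the eigenbasis of $\rho^{(n)}$ preserves complexity rates.
Take the standard basis as eigenbasis. The uniform superposition of its vectors
has $\lh=O(\log n)$, but its expectation in any diagonal semi-density matrix is
at most $2^{-n}$.

The existence statement remains true, up to $\epsilon$ in the rate, with
projections that need not commute with $\rho^{(n)}$. One removes a subspace of
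simple vectors, as in~\cite{BKMSS}. Let $\omega$ be computable and ergodic, with
$s=s(\omega)$. The span of the eigenvectors of $\rho^{(n)}$ with eigenvalues in
$[2^{-n(s+\epsilon)},2^{-n(s-\epsilon)}]$ has probability tending to
one~\cite{BSM}. Keep the vectors in it that are orthogonal to all eigenvectors
of $\hat\mu^{(n)}$ with eigenvalue above $2^{-n(s-2\epsilon)}$. This removes at
most $2^{n(s-2\epsilon)}$ dimensions, and so probability at most
$2^{-n\epsilon}$. Since $\hat\mu^{(n)}\ge cn^{-2}(\rho^{(n)}+2^{-n}\one)$, every
remaining unit vector satisfies
$n(s-2\epsilon)\le\lh\le\oh\le n(s+\epsilon)+O(\log n)$.\qed
\end{rem}

\section{Conclusions}

For classical sources, upper semi-computability of $F_\varphi$ is the only
constraint that computability puts on the distribution of the complexity rate.
When the entropies of the components of a system are bounded away from zero,
this constraint accounts for the whole gap between the G\'acs complexity rate
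and the Kolmogorov-Sinai entropy. Example~\ref{ex:zero} shows that components of
zero entropy bring further obstructions. We have not found a general formula for
systems whose component entropies vanish or accumulate at zero.

For computable states of a spin chain, the lower G\'acs complexity that can be
guaranteed on a subspace spanned by eigenvectors is governed by the degeneracy
of the spectrum. Even for a diagonal state, a quantum Brudno relation valid on
all vectors of a typical subspace may require a projection that does not commute
with the local density matrix.

\end{document}
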